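\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand\noi{\noindent}
\newcommand\cH{{\cal H}}
\newcommand\cD{{\cal D}}
\newcommand\cB{{\cal B}}
\newcommand\bGa{{\boldsymbol\Gamma}}
\newcommand\uno{\mathbb{I}}
\newcommand\wP{\widetilde P}
\newcommand\wE{\widetilde E}
\newcommand\wS{\widetilde S}
\newcommand\hV{\widehat V}
\newcommand\eps{\varepsilon}
\newcommand\negl{O(m^{-\infty})}
\newcommand\fin{\hfill$\square$}

\begin{document}

\title{Principal points of functional elliptical distributions:\\ from two points to the limiting point density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $V$ be an elliptical random element of a separable Hilbert space, with a covariance operator of infinite rank and a finite moment of some order larger than two. Then $V=\mu+SG$, where $G$ is Gaussian and $S$ is an independent scale with $E(S^2)=1$. We describe the $k$ principal points of $V$ as $k\to\infty$, with no condition on the decay of the eigenvalues. Their empirical distribution converges to the law of $\mu+\wS G$, where the law of $\wS$ is that of $S$ weighted by $S^2$. Hence they reproduce the population only in the Gaussian case, and the principal points of a Student process with $\nu>2$ degrees of freedom are asymptotically distributed as a Student process with $\nu-2$. We find the limiting distribution of the cluster probabilities and show that all but $o(k)$ clusters contribute asymptotically equal amounts to the error, which is an averaged form of Gersho's conjecture. We also prove that passing from $k$ to $k+1$ points lowers the error by $(2+o(1))\theta_k/k$, where $\theta_k$ is the reverse water--filling level at rate $\log k$.
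\end{abstract}

\noi{\em Key words and phrases:} elliptical distributions, functional quantization, Gersho's conjecture, $k$--means, point density, principal points.

\section{Introduction}

\subsection{Motivation}

The $k$ principal points of a random element $V$, as defined by Flury \cite{flury}, minimize the expected squared distance from $V$ to the closest of $k$ points. They are the population version of $k$--means, and they are also called optimal quantizers. With functional data they serve as representative curves (Tarpey and Kinateder \cite{tk}). It is then natural to ask which population these curves represent.

Bali and Boente \cite{bb} studied principal points of elliptical elements of a Hilbert space. Extending Tarpey, Li and Flury \cite{tlf}, they showed that the points span a leading eigenspace of the covariance operator. They computed the points for $k=2$ and noted the absence of results for general $k$.

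For large $k$, the functional theory has mainly concerned the size of the minimal error $D_V(k)$. For Gaussian elements, Luschgy and Pag\`es \cite{lp04} obtained its sharp asymptotics when the eigenvalues are regularly varying, and Dereich \cite{dereich} proved its equivalence with the distortion--rate function under a weak condition on the eigenvalues. About the clusters, it is shown in \cite[Remark 2.3]{lp04} that the entropy of their probabilities is equivalent to $\log k$ when the index of variation is below $-1$. This determines a typical probability only within a factor $k^{o(1)}$.

In $\mathbb R^d$ much more is known, since the points have a limiting density, proportional to the power $d/(d+2)$ of the density of the data. We know of no counterpart in infinite dimension, and the classical proof does not carry over. That proof uses the fact that misplacing a fixed fraction of the points changes the leading term of the error. In infinite dimension, one may discard half of the points without changing the leading term.

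In this paper we determine the limiting distribution of the principal points for every elliptical element of infinite rank with a finite moment of order $2+\delta$. We also describe the probability, inertia and shape of most clusters, and we find the sharp asymptotics of $D_V(k)-D_V(k+1)$. The results on the point distribution, the probabilities, the inertias and the increments appear to be new even for Brownian motion. Letting $d\to\infty$ in the exponent $d/(d+2)$ suggests that the points should be distributed like the data (see, for instance, Fang \textsl{et al.} \cite{fang}). Within our class, this is true for Gaussian elements and false for all the others.

Section \ref{ellip} recalls the multivariate results and introduces the size--biased version of an elliptical element. Section \ref{self} states the theorems. All their proofs are in the Appendix.

\section{Elliptical families and point densities}\label{ellip}

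\subsection{Review of the finite--dimensional theory}

Given a random element $V$ and a finite set $A$, write $d(V,A)=\min_{a\in A}\|V-a\|$ and
$$D_V(k)=\min_{|A|\le k}E\,d^2(V,A).$$
A minimizing set is a set of $k$ principal points. The following result goes back to Zador and to Bucklew \cite{bucklew}; see Graf and Luschgy \cite[Theorems 6.2 and 7.5]{gl}. We state it only for comparison.

\begin{theorem}\label{finito}
Let $X\in\mathbb R^d$ have density $f$, with $E\|X\|^{2+\delta}<\infty$ for some $\delta>0$. Then $k^{2/d}D_X(k)$ has a positive finite limit. The empirical distribution of $k$ principal points of $X$ converges weakly to the law with density proportional to $f^{d/(d+2)}$.
\end{theorem}

Gersho \cite{gersho} conjectured that, for large $k$, the bounded clusters have the same inertia and, up to scale, the same shape. Equality of the inertias holds for $d=1$ under regularity conditions (Delattre, Fort and Pag\`es \cite{dfp}). For general $d$ and a large class of densities, Graf, Luschgy and Pag\`es \cite{glp} proved it up to constant factors on compact subsets of the interior of the support. They also showed that $D_X(k)-D_X(k+1)$ has order $k^{-1-2/d}$.

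\subsection{Functional case}

Let $\cH$ be a separable real Hilbert space. As in \cite{bb}, a random element $V$ of $\cH$ is elliptical with parameters $\mu$ and $\bGa$ when $TV$ is an elliptical vector with parameters $T\mu$ and $T\bGa T^*$ for every bounded linear $T:\cH\to\mathbb R^d$. All our theorems use the following assumption.

\begin{itemize}
\item[{\bf (A)}] $V$ is elliptical with mean $\mu$, its covariance operator $\bGa$ has infinite rank, and $E\|V\|^{2+\delta}<\infty$ for some $\delta>0$.
\end{itemize}

Principal points exist (see \cite{lp02}), and they are $k$ distinct points because the support of $V$ is infinite. After centering, both $V$ and its principal points lie in $Ker(\bGa)^\bot$ \cite[Theorem 3.1]{bb}. We therefore take $\bGa$ injective. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\dots>0$, and $\{\phi_l\}$ is a corresponding orthonormal basis of eigenfunctions.

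Boente, Salibi\'an Barrera and Tyler \cite{bst} proved that an elliptical element of infinite rank is a scale mixture of Gaussian elements. Thus, under (A) we may write
\begin{equation}\label{repres}
V=\mu+SG,
\end{equation}
where $G$ is centered Gaussian with covariance $\bGa$, $S\ge0$ is independent of $G$, $E(S^2)=1$ and $E(S^{2+\delta})<\infty$. By the law of large numbers the scale is a function of $V$:
\begin{equation}\label{escala}
S^2=\lim_{n\to\infty}\frac1n\sum_{l=1}^n\frac{\langle V-\mu,\phi_l\rangle^2}{\lambda_l}\qquad\mbox{\textsl{a.s.}}
\end{equation}

\begin{definition}
Let $\wP$ be the probability given by $d\wP=S^2\,dP$, with expectation $\wE$. The {\em size--biased version} of $V$ is $\widetilde V=\mu+\wS G$, where $\wS$ is independent of $G$ and $P(\wS\in ds)=s^2P(S\in ds)$.
\end{definition}

The pair $(\widetilde V,\wS)$ has the law of $(V,S)$ under $\wP$, and $\wS>0$ \textsl{a.s.} We also need the functions in Kolmogorov's reverse water--filling formula (see \cite{lp04}),
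$$R(\tau)=\frac12\sum_{l:\,\lambda_l>\tau}\log\frac{\lambda_l}{\tau},\qquad \Delta(\tau)=\sum_l\min(\lambda_l,\tau),\qquad\tau>0 .$$

\begin{definition}
For $k\ge2$, the {\em water level} $\theta_k$ is the solution of $R(\theta_k)=\log k$.
\end{definition}

We have $\theta_k\downarrow0$ and $\Delta(\theta_k)\to0$. Since the rank is infinite, $\Delta(\theta_k)/\theta_k\to\infty$.

\section{Principal points for large $k$}\label{self}

Our first results hold for a class of sets that includes the principal points.

\begin{definition}
A sequence of $k$--point sets $A_k=\{\xi_1,\dots,\xi_k\}$ is {\em nearly principal} if
$$E\,d^2(V,A_k)=D_V(k)+o(\theta_k).$$
The {\em domain of attraction} $\cD_j$ is the set of elements whose closest point in $A_k$ is $\xi_j$, ties going to the smallest index. We put $\hV=\xi_j$ when $V\in\cD_j$.
\end{definition}

The dependence of $\xi_j$, $\cD_j$ and $\hV$ on $k$ is omitted. The central fact is part a) of the next theorem: the domains of attraction divide the size--biased law into nearly equal parts.

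\begin{theorem}\label{equi}
Assume {\rm (A)} and let $A_k$ be nearly principal. Then, as $k\to\infty$,
\begin{enumerate}
\item[a)] $\displaystyle\sum_{j=1}^k\Big|P(\widetilde V\in\cD_j)-\frac1k\Big|\to0$;
\item[b)] $\displaystyle\sum_{j=1}^k\Big|\frac{E\big(\|V-\xi_j\|^2\,\uno_{V\in\cD_j}\big)}{D_V(k)}-\frac1k\Big|\to0$;
\item[c)] on an enlarged probability space there is a centered Gaussian element $Z_k$, independent of $(S,\hV)$, with covariance $\sum_l\min(\lambda_l,\theta_k)\,\phi_l\otimes\phi_l$, such that
$$E\|V-\hV-SZ_k\|^2=o(D_V(k)).$$
\end{enumerate}
\end{theorem}

By b), all but $o(k)$ clusters have inertia $(1+o(1))D_V(k)/k$, and the remaining ones carry a vanishing share of the error. By c), the clusters have on average a common shape, up to scale. These are averaged versions of the two assertions of Gersho's conjecture. We make no claim about every individual cluster. Part c) is the easiest of the three. It is close to known results on the joint law of a source and a good code, such as those of Weissman and Ordentlich \cite{wo}.

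The functional counterpart of Theorem \ref{finito} follows. It gives the positions of the points jointly with the probabilities of their clusters.

\begin{theorem}\label{densidad}
Assume {\rm (A)} and let $A_k$ be nearly principal. Then the empirical distribution of the pairs
$$\big(\xi_j\,,\;k\,P(V\in\cD_j)\big),\qquad 1\le j\le k,$$
converges weakly in $\cH\times\mathbb R$ to the law of $(\widetilde V,\wS^{-2})$.
\end{theorem}

\begin{corollary}\label{gauss}
Assume {\rm (A)} and let $A_k$ be sets of $k$ principal points. The following are equivalent:
\begin{enumerate}
\item[a)] $V$ is Gaussian;
\item[b)] the empirical distribution of $A_k$ converges weakly to the law of $V$;
\item[c)] $\sum_{j=1}^k|P(V\in\cD_j)-1/k|\to0$.
\end{enumerate}
\end{corollary}

For a Student process with $\nu>2$ degrees of freedom, $S^2$ is distributed as $(\nu-2)/\chi^2_\nu$, and so $\wS^2$ is distributed as $(\nu-2)/\chi^2_{\nu-2}$. The limit law of the principal points is a Student process with $\nu-2$ degrees of freedom. The limit law of the rescaled cluster probabilities is $\chi^2_{\nu-2}/(\nu-2)$. As a second example, contaminate a Gaussian process with 10\% of curves whose scale is three times larger. In the limit law of the principal points, the contaminating component has weight one half.

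\subsection{The gain from one additional point}

\begin{theorem}\label{incremento}
Under {\rm (A)}, as $k\to\infty$,
$$D_V(k)-D_V(k+1)\sim\frac{2\theta_k}{k}\qquad\mbox{and}\qquad D_V(k)\sim\Delta(\theta_k).$$
\end{theorem}

Neither formula involves the law of $S$. The second extends the Gaussian results of \cite{dereich,lp04} to all eigenvalue sequences and to elliptical elements satisfying (A). If $\lambda_l\sim c\,l^{-b}$ with $b>1$, then $\theta_k\sim c\,(b/(2\log k))^b$. For Brownian motion in $L^2[0,1]$ this gives
$$D_V(k)-D_V(k+1)\sim\frac{2}{\pi^2\,k\,(\log k)^2}.$$

The tolerance $o(\theta_k)$ in Theorems \ref{equi} and \ref{densidad} cannot be replaced by $c\,\theta_k$ for any $c>0$. Indeed, $R(\theta_k)-R(2\theta_k)\to\infty$, so that $\theta_j\le2\theta_k$ for $j\ge k/2$ and large $k$. By Theorem \ref{incremento}, using only $(1-\eps)k$ points costs $O(\eps\theta_k)$, and the other $\eps k$ points can be put anywhere.

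Finite variance alone is not enough for Theorem \ref{incremento}. Let $w_1\ge w_2\ge\cdots$ be positive with sum one. Take $\mu=0$ and $P(S=8^j)=64^{-j}w_j$, with the remaining mass at zero. A $k$--point set meets at most $k$ of the disjoint shells $\{8^j/2\le\|x\|<4\cdot8^j\}$. Therefore $D_V(k)\ge\frac14P(1\le\|G\|\le2)\sum_{j>k}w_j$, which can tend to zero arbitrarily slowly.

\vskip0.1in
The proofs compare the cost of deleting a point with the gain from inserting one, as do the micro--macro inequalities of \cite{glp}. What is needed here is that both bounds have the same constant. We obtain it in Lemma \ref{precio}, from the rate at which the Gaussian mass of a domain of attraction grows when its point is favored over the others. Lemma \ref{crece} bounds this rate for a large advantage, where errors of order much larger than $\theta_k$ do no harm. Log--concavity then transfers the bound to advantages of order $\theta_k$. The changes of measure in Lemmas \ref{cambio} and \ref{cubre} are the usual ones of Gaussian rate--distortion theory, and the use of many scales in Lemma \ref{cubre} follows the idea of Pierce's lemma (see \cite{gl}).

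\appendix
\numberwithin{equation}{section}
\section{Appendix}

Throughout, (A) holds, $\mu=0$, $k$ is large and $\theta=\theta_k$. The law of $G$ is $\gamma$, and $N,N_1,N_2,\dots$ denote independent standard normal variables. For $x\in\cH$ write $x_l=\langle x,\phi_l\rangle$ and $z_l=x_l/\sqrt{\lambda_l}$. Define
$$\kappa_l=\min(1,\theta/\lambda_l),\quad\omega_l=1-\kappa_l,\quad m=\sum_l\omega_l,\quad u=m^{3/4},\quad q(x)=\frac12\sum_l\omega_lx_l^2 .$$
Only finitely many $\omega_l$ are nonzero. We have $m\to\infty$, $\log k\ge m/2$ and $\Delta(\theta)\ge m\theta$. The symbol $\negl$ denotes a quantity that is $O(m^{-p})$ for every $p$.

For a point $a$ and a finite set $A$, let
$$f_a(x)=\langle x,a\rangle-\tfrac12\|a\|^2,\qquad M_A=\max_{a\in A}f_a,\qquad\Phi(A)=E\,M_A(V),$$
with $M_\emptyset=-\infty$. Since $d^2(x,A)=\|x\|^2-2M_A(x)$, we have $D_V(k)=tr(\bGa)-2\Phi_k$, where $\Phi_k=\max_{|A|\le k}\Phi(A)$.

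We use Bernstein's inequality in the following form. If $Y=\sum_l\{b_lN_l+c_l(N_l^2-1)\}$, with $|c_l|\le1$ and $\sum_l(b_l^2+c_l^2)\le8J$, then
\begin{equation}\label{bern}
P(|Y|>tJ)\le2e^{-t^2J/64},\qquad0<t\le1 .
\end{equation}
It follows from the bound $\log Ee^{sY}\le s^2\sum_l(b_l^2+2c_l^2)$, valid for $|s|\le1/4$, by taking $s=\pm t/32$.

\vskip0.1in
Five lemmas precede the proofs of the theorems.

\begin{lemma}\label{cambio}
For $a\in\cH$ put $\alpha_l=\kappa_l\sqrt{\lambda_l}\,a_l/\theta$. Let $\nu_a$ be the law under which the $z_l$ are independent normal variables with means $\alpha_l$ and variances $\kappa_l$. Then
$$e^{(f_a-q)/\theta}\,d\gamma=\frac{w_a}{k}\,d\nu_a,\qquad w_a=\exp\Big\{-\frac1{2\theta}\sum_l(1-\lambda_l/\theta)_+\,a_l^2\Big\}\le1 .$$
In particular, $\int e^{(M_A-q)/\theta}d\gamma\le|A|/k$ for every finite set $A$.
\end{lemma}

\noi\textsc{Proof.} Since $1+\omega_l\lambda_l/\theta=1/\kappa_l$,
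$$\frac{x_la_l-a_l^2/2-\omega_lx_l^2/2}{\theta}-\frac{z_l^2}2=-\frac{(z_l-\alpha_l)^2}{2\kappa_l}-\frac{(1-\lambda_l/\theta)_+\,a_l^2}{2\theta}.$$
It remains to note that $\prod_l\sqrt{\kappa_l}=1/k$. \fin

\vskip0.1in
Thus $k$ points cannot do much better than the quadratic form $q$. The next lemma shows that $o(k)$ points come close to it.

\begin{lemma}\label{cubre}
There are finite sets $B=B_k$ with $|B|=k\,\negl$ and
$$E\big(q(V)-\tfrac12\theta uS^2-M_B(V)\big)_+=\theta\,\negl .$$
\end{lemma}

\noi\textsc{Proof.} {\em Step 1: one random point.} Let $\theta\le\tau<\lambda_1$. Define $\omega_l^\tau$, $m_\tau$ and $q_\tau$ like $\omega_l$, $m$ and $q$, with $\tau$ in place of $\theta$. Then $0<m_\tau\le m$. Put $\rho_\tau^2(x)=m_\tau^{-1}\sum_l\omega_l^\tau z_l^2$.

For $\sigma>0$, let $Q_{\sigma,\tau}$ be the centered Gaussian law with independent coordinates of variances $\sigma^2(\lambda_l-\tau)_+$. Fix $x$ and set $L(c)=(f_c(x)-q_\tau(x))/(\sigma^2\tau)$. Completing squares gives $e^{L}dQ_{\sigma,\tau}=e^{-R(\tau)}dQ^x$, where $c_l=\omega_l^\tau x_l+\sigma(\tau\omega_l^\tau)^{1/2}N_l$ under $Q^x$. In these variables,
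$$L=\sum_l\Big\{\frac{\omega_l^\tau z_l^2}{2\sigma^2}+\frac{z_l}{\sigma}\sqrt{\omega_l^\tau(1-\omega_l^\tau)}\,N_l-\frac{\omega_l^\tau}2N_l^2\Big\}.$$
Suppose that $\sigma\ge\rho=\rho_\tau(x)$. Under $Q^x$, $L$ has mean $\bar L=m_\tau(\rho^2/\sigma^2-1)/2\le0$ and variance at most $3m/2$. By Chebyshev's inequality, $Q^x(|L-\bar L|\le2\sqrt m)\ge1/2$, and hence
$$Q_{\sigma,\tau}\big(L\ge\bar L-2\sqrt m\big)\ge\tfrac12e^{-R(\tau)-2\sqrt m}.$$

Let $\eta=e^{-\sqrt m}$ and $\sigma_i^2=e^{i\eta}-1$ for $i\ge1$, and form the mixture $Q_\tau=\sum_{i\ge1}Q_{\sigma_i,\tau}/(i(i+1))$. Let $i=i_\tau(x)$ be the first index with $\sigma_i\ge\rho$. Then
$$i\le1+\eta^{-1}\log(1+\rho^2),\qquad\sigma_i^2-\rho^2\le2\eta(1+\rho^2).$$
For $\sigma=\sigma_i$ and large $k$, this gives $\sigma^2(2\sqrt m-\bar L)\le3\sqrt m\,\rho^2+2m\eta$. Writing $\Lambda_\tau=q-q_\tau+3\sqrt m\,\tau\rho_\tau^2$, we obtain
\begin{equation}\label{unpunto}
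Q_\tau\big\{c:\ q(x)-f_c(x)\le\Lambda_\tau(x)+2m\eta\tau\big\}\ge\frac{e^{-R(\tau)-2\sqrt m}}{2\,(i_\tau(x)+1)^2}.
\end{equation}
The form $\Lambda_\tau$ is a nonnegative combination of the $z_l^2$. By Minkowski's inequality, the $L^p$ norm of $\Lambda_\tau(G)$ is at most $C_p$ times its mean. Since $\Delta'(t)=-2tR'(t)$ almost everywhere, this mean is
\begin{equation}\label{media}
\tfrac12\{\Delta(\tau)-\Delta(\theta)\}+3\sqrt m\,\tau\le\tau\{R(\theta)-R(\tau)+3\sqrt m\}.
\end{equation}

{\em Step 2: the set $B$.} Let $h=m^{5/8}$ and let $n\ge1$ be the largest integer with $nh<\log k$. For $1\le j\le n$, define $\tau_j$ by $R(\tau_j)=\log k-jh$. We have $\tau_j\le\theta e^{2jh}$. Also $\tau_1\le2\theta$, because $R(\theta)-R(2\theta)\ge m(\log2)/2>h$. Put
$$Y_j=\Lambda_{\tau_j}(V)+2m\eta\tau_j\quad(1\le j\le n),\qquad Y_{n+1}=q(V).$$
For large $k$, the $L^{1+\delta/2}$ norm of $Y_j$ is at most $\theta e^{3jh}$ for all $j\le n+1$. For $j\le n$ this follows from (\ref{media}) and $E(S^{2+\delta})<\infty$. For $j=n+1$, use $E\,q(G)\le\lambda_1\log k$ and $\lambda_1\le\theta k^2\le\theta e^{2(n+1)h}$.

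Let $B$ consist of the origin and, for each $j\le n$, of $\lceil ke^{-jh/2}\rceil$ points drawn from $Q_{\tau_j}$, independently of each other and of $V$. Then $|B|\le5ke^{-h/2}$. Let $F_j$ be the event $q(V)-M_B(V)>Y_j$. Since $0\in B$, the event $F_{n+1}$ is empty. Considering the first $F_j$ that fails, we get
\begin{equation}\label{capas}
q(V)-M_B(V)\le Y_1+\sum_{j=1}^nY_{j+1}\uno_{F_j}.
\end{equation}

As $E\rho_{\tau_j}^2(V)=1$, the event $\log(1+\rho^2_{\tau_j}(V))>e^{jh/8}$ has probability at most $2\exp(-e^{jh/8})$. Outside it, $i_{\tau_j}(V)+1\le3e^{\sqrt m+jh/8}$, and (\ref{unpunto}) gives
$$P(F_j\mid V)\le\exp\big(-e^{jh/4-4\sqrt m}/18\big)\le\exp(-e^{jh/8}).$$
Thus $P(F_j)\le3\exp(-e^{jh/8})$. By H\"older's inequality, the sum in (\ref{capas}) has expectation $\theta\,\negl$.

Finally, $E\Lambda_{\tau_1}(G)\le3\theta h$ by (\ref{media}). For every $p>1$, therefore,
$$E(Y_1-\tfrac12\theta uS^2)_+\le4m\eta\theta+E(\Lambda_{\tau_1}(G)-\tfrac12\theta u)_+\le4m\eta\theta+C_p\,\theta\,u\,(h/u)^p .$$
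Since $h/u=m^{-1/8}$, this is $\theta\,\negl$. The required bound holds on average over $B$, and hence for some realization. \fin

\vskip0.1in
We now use the convex function $q-\theta u$ as a floor. For a finite set $A$ and $a\in A$, define
$$M=\max(M_A,\,q-\theta u),\qquad\zeta=\frac{M-q}\theta,\qquad g_a=\frac{\max(M_{A\setminus\{a\}},\,q-\theta u)-f_a}{\theta},$$
$$C_a=\{g_a\le0\},\qquad F_a(y)=\gamma(g_a\le y),\qquad p_a=F_a(0).$$
Up to null sets, the $C_a$ are disjoint and $C_a$ is the part of the domain of attraction of $a$ where $f_a$ is above the floor. Lemma \ref{cambio} gives
\begin{equation}\label{domina}
\uno_{\{g_a\le y\}}\,d\gamma\le e^{u+y}\,\frac{w_a}k\,d\nu_a,\qquad\mbox{and}\qquad\int e^\zeta d\gamma\le3\quad\mbox{if }|A|\le2k.
\end{equation}

Fix $0<\eps<1/4$. Call $a$ {\em regular} if $p_a>0$ and $F_a(y)\ge p_ae^{(1-\eps)y}$ for some $y\ge\sqrt m$. The function $g_a$ is convex and depends on finitely many linear functionals. Gaussian measures are log--concave (Pr\'ekopa \cite{prekopa}), so $\log F_a$ is concave. For a regular point it follows that
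\begin{equation}\label{perfil}
F_a(y)\le p_ae^{(1-\eps)y}\quad(y\le0),\qquad F_a(y)\ge p_ae^{(1-\eps)y}\quad(0\le y\le\sqrt m).
\end{equation}

\begin{lemma}\label{crece}
For fixed $\eps$, and uniformly over the sets $A$ with $|A|\le2k$, the sum of $p_a$ over the points that are not regular is $\negl$.
\end{lemma}

\noi\textsc{Proof.} With the notation of Lemma \ref{cambio}, put $J_a=\sum_l(\kappa_l\alpha_l^2+\omega_l^2)$ and
$$\ell_a=\log\frac{d\nu_a}{d\gamma}=\frac{f_a-q}\theta+\log\frac k{w_a}=\log k+\frac12\sum_l\Big\{z_l^2-\frac{(z_l-\alpha_l)^2}{\kappa_l}\Big\}.$$

{\em Step 1: points with $J_a<m/2$.} Let $T=\frac12\sum_l\omega_l(z_l^2-1)$. By (\ref{bern}), $\gamma(T>m/8)=\negl$. Under $\nu_a$ we may write $z_l=\alpha_l+\sqrt{\kappa_l}N_l$, and then
$$\ell_a-T=\log k+\frac{J_a-m}2+\sum_l\Big\{\kappa_l^{3/2}\alpha_lN_l-\frac{1-\kappa_l^2}2(N_l^2-1)\Big\}.$$
On $C_a\cap\{T\le m/8\}$ we have $\ell_a-T\ge\log k-u-m/8$. If $J_a<m/2$, the last sum must exceed $m/10$ on this set. By (\ref{bern}), the set has $\nu_a$--measure at most $2e^{-cm}$, with $c>0$ absolute. By (\ref{domina}), the sum of $p_a$ over these points is at most $\gamma(T>m/8)+4e^{u-cm}=\negl$.

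{\em Step 2: a perturbation that preserves $\gamma$.} Let $t=\eps/13$ and $r_l=(1-t\kappa_l)^{1/2}$. Given $X$, with standardized coordinates $z_l$, define $X'$ by $z_l'=r_lz_l+\sqrt{t\kappa_l}\,N_l'$, where the $N'_l$ are new independent standard normal variables. If $X$ has law $\gamma$, so does $X'$.

Write $P_a$ and $E_a$ when $X$ has law $\nu_a$. In that case the $z'_l$ are independent normal variables with means $r_l\alpha_l$ and variances $\kappa_l'=\kappa_l(1+t\omega_l)$. Call this law $\nu_a'$ and set $\ell_a'=\log(d\nu_a'/d\gamma)$. Direct computation, with $1-r_l\le t\kappa_l$, gives
\begin{align*}
E_a\{\ell_a(X)-\ell_a(X')\}&=\frac t2J_a+\frac12\sum_l\frac{(1-r_l)^2\alpha_l^2}{\kappa_l}\le\Big(\frac t2+\frac{t^2}2\Big)J_a,\\
E_a\{\ell_a(X)-\ell_a'(X')\}&=\frac t2J_a-\frac12\sum_l\{t\omega_l-\log(1+t\omega_l)\}\ge\Big(\frac t2-\frac{t^2}4\Big)J_a .
\end{align*}
After centering, each of $\ell_a(X)$, $\ell_a'(X')$ and $\ell_a(X')$ has the form in (\ref{bern}). The respective coefficients $(b_l,c_l)$ are
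$$\Big(\alpha_l\sqrt{\kappa_l},\,-\frac{\omega_l}2\Big),\qquad\Big(r_l\alpha_l\sqrt{\kappa_l'},\,-\frac{r_l^2\omega_l}2\Big),\qquad\Big(\Big(r_l+\frac{1-r_l}{\kappa_l}\Big)\alpha_l\sqrt{\kappa_l'},\,-\frac{(1+t\omega_l)\omega_l}2\Big).$$
In each case $b_l^2\le8\kappa_l\alpha_l^2$ and $|c_l|\le\omega_l$. Let $J_a\ge m/2$. Outside an event of $P_a$--probability at most $6e^{-t^4m/128}$, all three variables are within $t^2J_a$ of their means, and so
\begin{equation}\label{tipico}
\ell_a(X)-\ell_a(X')\le(t/2+3t^2)J_a,\qquad\ell_a(X)-\ell_a'(X')\ge(t/2-3t^2)J_a .
\end{equation}

{\em Step 3: conclusion.} Now let $X$ have law $\gamma$. Let $\Omega_a$ be the event that $X\in C_a$, $\zeta(X)\le u$, $\zeta(X')\le u$ and (\ref{tipico}) holds. By (\ref{domina}),
$$\sum_{a:\,J_a\ge m/2}\{p_a-P(\Omega_a)\}\le6e^{-u}+12e^{u-t^4m/128}=\negl .$$
It is therefore enough to show that $a$ is regular when $J_a\ge m/2$ and $P(\Omega_a)\ge p_a/2>0$.

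On $\Omega_a$ we have $\ell_a(X)=\zeta(X)+\log(k/w_a)$ and $|\zeta(X)|\le u$. Since $g_a\le(M-f_a)/\theta$, it follows that on $\Omega_a$
\begin{align*}
g_a(X')&\le\zeta(X')-\zeta(X)+\ell_a(X)-\ell_a(X')\le y:=2u+(t/2+3t^2)J_a,\\
\ell_a'(X')&\le y':=\log(k/w_a)+u-(t/2-3t^2)J_a .
\end{align*}
Using (\ref{domina}) once more,
$$\frac{p_a}2\le e^u\frac{w_a}k\,\nu_a'(g_a\le y,\ \ell_a'\le y')\le e^{2u-(t/2-3t^2)J_a}F_a(y).$$
Here $u/J_a\le2m^{-1/4}$ and $(1-6t)/(1+6t)>1-\eps$. For large $k$ we conclude that $F_a(y)\ge p_ae^{(1-\eps)y}$, with $y\ge tm/4\ge\sqrt m$. \fin

\vskip0.1in
We return to $V=SG$. Put $W=q(V)-\theta uS^2$ and, for $L\subset A$,
$$\Psi(A)=E\max\big(M_A(V),W\big),\qquad\pi(L;A)=\wP\big(M_L(V)>\max(M_{A\setminus L}(V),W)\big).$$
The maximum in $\Psi(A)$ vanishes when $S=0$. When $S=s>0$,
\begin{equation}\label{homog}
\max(M_A(V),W)=s^2\max\big(M_{A/s}(G),\,q(G)-\theta u\big).
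\end{equation}
The factor $s^2$ is the origin of the size bias. Note that $\pi(L;A)$ is the $\wP$--average over $s$ of $\sum_{a\in L/s}p_a$, computed for the set $A/s$.

\begin{lemma}\label{precio}
Uniformly over the sets $\emptyset\ne L\subset A$ with $|A|\le2k$,
\begin{enumerate}
\item[a)] $\displaystyle\min_{a\in L}\{\Psi(A)-\Psi(A\setminus\{a\})\}\le\frac{\theta}{|L|}\{\pi(L;A)+o(1)\}$;
\item[b)] $\displaystyle\sup_{c\in\cH}\{\Psi(A\cup\{c\})-\Psi(A)\}\ge\frac{\theta}{|L|}\{\pi(L;A)-o(1)\}$.
\end{enumerate}
\end{lemma}

\noi\textsc{Proof.} a) Condition on $S=s>0$ and work with $A/s$. Deleting a point $a$ lowers $M$ by $\theta(-g_a)_+$. If $a$ is regular, (\ref{perfil}) gives
$$\int(-g_a)_+\,d\gamma=\int_{-\infty}^0F_a(y)\,dy\le\frac{p_a}{1-\eps}.$$
On $C_a$ we have $-g_a\le\zeta+u\le2u+(\zeta-u)_+$. By Lemma \ref{crece} and (\ref{domina}), the integrals for the other points add up to $\negl$, uniformly in $s$. Summing over $L$ and using (\ref{homog}),
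$$\sum_{a\in L}\{\Psi(A)-\Psi(A\setminus\{a\})\}\le\theta\Big\{\frac{\pi(L;A)}{1-\eps}+\negl\Big\}.$$
As $\eps$ is arbitrary, a) follows.

b) It suffices to argue along an arbitrary sequence of pairs $(A,L)$ indexed by $k$. Fix $K>0$ and let $v$ be independent of $V$, with coordinates $v_l=(K\theta\omega_l/m)^{1/2}N_l$. We estimate the mean gain from inserting a point of $L+v$.

Fix $s>0$, put $\beta=K/s^2$ and work again with $A/s$. For $a\in L/s$ and $x\in\cH$, set
$$Y_a(x)=\frac{f_{a+v/s}(x)-f_a(x)}\theta=\frac{\langle v,x-a\rangle}{s\theta}-\frac{\|v\|^2}{2s^2\theta}.$$
Since $M-f_a=\theta(g_a)_+$, inserting $a+v/s$ raises the mean of $M(G)$ by $\theta I_a$, where
$$I_a=E\big(Y_a(G)-g_a(G)_+\big)_+=\int_0^\infty P\big(g_a(G)\le y<Y_a(G)\big)\,dy .$$

The variable $\langle v,x-a\rangle/(s\theta)$ is centered normal with variance $\beta\psi_a(x)$, where $\psi_a(x)=(m\theta)^{-1}\sum_l\omega_l(x_l-a_l)^2$. The variable $\|v\|^2/(2s^2\theta)$ has mean $\beta/2$ and variance at most $\beta^2/m$. Hence $Y_a(x)$ converges in distribution to $Y^\beta=\sqrt\beta N-\beta/2$, uniformly over the pairs $(a,x)$ with $|\psi_a(x)-1|\le m^{-1/10}$.

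Under $\nu_a$, $\psi_a$ is distributed as $m^{-1}\sum_l\omega_lN_l^2$. By (\ref{bern}) and (\ref{domina}),
$$\sum_a\gamma\big(g_a\le\sqrt m,\ |\psi_a-1|>m^{-1/10}\big)\le4e^{u+\sqrt m-m^{4/5}/64}\to0 .$$
Combining these facts with (\ref{perfil}) and Lemma \ref{crece}, we get, for each fixed $y_0>0$,
$$\sum_{a\in L/s}I_a\ge(1-\eps)\Big(\sum_{a\in L/s}p_a\Big)\int_0^{y_0}e^{(1-\eps)y}P(Y^\beta>y)\,dy-o(1).$$
Now $\int_0^\infty e^yP(Y^\beta>y)\,dy=E(e^{Y^\beta}-1)_+=P(|N|\le\sqrt\beta/2)$. Letting $\eps\to0$ and $y_0\to\infty$ gives
$$\limsup_{k\to\infty}\sum_{a\in L/s}(p_a-I_a)\le P\big(|N|>\sqrt K/(2s)\big).$$
The sum on the left is at most one. We may thus integrate in $s$ by Fatou's lemma, obtaining
$$\limsup_{k\to\infty}\Big[\pi(L;A)-\frac1\theta\sum_{a\in L}E_v\{\Psi(A\cup\{a+v\})-\Psi(A)\}\Big]\le P\big(2\wS\,|N|>\sqrt K\big).$$
Letting $K\to\infty$ proves b). \fin

\vskip0.1in
The last lemma shows that the floor is almost free.

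\begin{lemma}\label{piso}
Uniformly over the sets $A$ with $|A|\le k$,
\begin{equation}\label{cota}
\Psi(A)+\tfrac12\theta u\,\wP(M_A(V)\le W)\le\Phi_k+\theta\,\negl .
\end{equation}
Consequently, $\wP(M_A(V)\le W)$ and $\theta^{-1}E(W-M_A(V))_+$ tend to zero for nearly principal sets, and they are $\negl$ for sets of principal points.
\end{lemma}

\noi\textsc{Proof.} Let $B$ be as in Lemma \ref{cubre} and $b=|B|$. For every finite set $A$,
\begin{align*}
\Phi(A\cup B)+\theta\,\negl&\ge E\max\big(M_A(V),\,W+\tfrac12\theta uS^2\big)\\
&\ge\Psi(A)+\tfrac12\theta u\,\wP(M_A(V)\le W).
\end{align*}
In particular, $\Psi(A')\le\Phi_k+\theta\,\negl$ whenever $|A'|\le k-b$.

Let $|A|\le k$. By Lemma \ref{precio} a), applied to the whole set, $A\cup B$ can be reduced to such an $A'$ by at most $2b$ deletions, each lowering $\Psi$ by at most $2\theta/(k-b)$. Therefore $\Phi(A\cup B)\le\Psi(A\cup B)\le\Phi_k+\theta\,\negl$, which proves (\ref{cota}). The remaining claims follow from $\Psi(A)=\Phi(A)+E(W-M_A(V))_+$. \fin

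\vskip0.2in
\noi\textsc{Proof of Theorem \ref{equi}.} a) Write $A=A_k$ and $\pi_a=\pi(\{a\};A)$. Ties have $\wP$--probability zero, so $\pi(L;A)=\sum_{a\in L}\pi_a$. By Lemma \ref{piso},
$$\sum_{a\in A}|\wP(\hV=a)-\pi_a|=\wP(M_A(V)\le W)\to0 .$$
In particular $\sum_a\pi_a\to1$, and it suffices to prove that $\sum_a|\pi_a-1/k|\to0$.

Suppose this fails, and let $L=\{a:\pi_a<1/k\}$ and $L'=A\setminus L$. Along a subsequence, $|L|/k\to x$ and $\pi(L;A)\to p$ with $p<x$. Then $\pi(L';A)\to1-p>0$. Put $t=(x-p)/2$.

First delete $\lfloor tk\rfloor$ points of $L$, one at a time, using Lemma \ref{precio} a). These deletions cannot increase the mass $\pi$ of what remains of $L$, nor decrease that of $L'$. Each of them lowers $\Psi$ by at most
$$\frac\theta k\Big\{\frac p{x-t}+o(1)\Big\}.$$
Next insert $\lfloor tk\rfloor$ points, one at a time, using Lemma \ref{precio} b) with the subset $L'$. Adjoin each new point to $L'$, so that the mass of $L'$ does not decrease. Each insertion raises $\Psi$ by at least
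$$\frac\theta k\Big\{\frac{1-p}{1-x+t}-o(1)\Big\}.$$
Since $p/(x-t)<1<(1-p)/(1-x+t)$, the resulting $k$--point set $A'$ satisfies, for some $c>0$,
$$\Psi(A')\ge\Psi(A)+c\theta\ge\Phi(A)+c\theta=\Phi_k+c\theta-o(\theta).$$
This contradicts (\ref{cota}).

b) Write $\Delta=\Delta(\theta)$. The variable $\|G\|^2-2q(G)$ is distributed as $\sum_l\min(\lambda_l,\theta)N_l^2$. It has mean $\Delta$ and variance at most $2\theta\Delta$. Lemma \ref{cambio}, applied to each $A/s$, gives $E(M_A(V)-q(V))_+\le\theta$. Lemma \ref{piso} gives $E(q(V)-M_A(V))_+\le\theta u+o(\theta)$. As $\Delta\ge m\theta$,
\begin{equation}\label{eleuno}
E\big|d^2(V,A)-S^2\Delta\big|\le\sqrt{2\theta\Delta}+3\theta u=o(\Delta).
\end{equation}
For principal points this yields $D_V(k)\sim\Delta$. In general it yields
$$\sum_{j=1}^k\big|E(\|V-\xi_j\|^2\uno_{V\in\cD_j})-\Delta\,\wP(V\in\cD_j)\big|=o(\Delta),$$
and b) follows from a).

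c) Let $\gamma_\theta$ be the law required of $Z_k$. Fix $s>0$ and $a\in A/s$ with $p_a>0$, and let $\gamma_a$ be $\gamma$ conditioned on $C_a$. The law $\nu_a$ is the translate of $\gamma_\theta$ by the element $\bar a$ with coordinates $\min(\lambda_l,\theta)a_l/\theta$. The formula for $w_a$ shows that $\|a-\bar a\|^2\le2\theta\log(1/w_a)$.

Talagrand's inequality \cite{tal} states that, for a Gaussian law with covariance bounded by $\theta$, the squared quadratic Wasserstein distance from any other law is at most $2\theta$ times the relative entropy. By (\ref{domina}), the entropy of $\gamma_a$ relative to $\nu_a$ is at most $u+\log(w_a/(kp_a))$. Hence, given $S=s$ and $G\in C_a$, we can couple $G$ with an element $Z_k$ of law $\gamma_\theta$ so that the conditional mean of $\|G-a-Z_k\|^2$ is at most $4\theta\{u-\log(kp_a)\}$.

Choose these couplings measurably in $s$. On the event $\{M_A(V)\le W\}$, which contains $\{S=0\}$, draw $Z_k$ independently from $\gamma_\theta$. Then $Z_k$ is independent of $(S,\hV)$. Since $-\sum_ap_a\log(kp_a)\le1$,
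$$E\|V-\hV-SZ_k\|^2\le4\theta(u+1)+2E\big[\{d^2(V,A)+S^2\Delta\}\uno_{M_A(V)\le W}\big].$$
By (\ref{eleuno}) and Lemma \ref{piso}, the right side is $o(\Delta)$. \fin

\vskip0.2in
\noi\textsc{Proof of Theorem \ref{densidad}.} By (\ref{eleuno}), $\hV\to V$ in $L^2(P)$. For any bounded Lipschitz function $\varphi$,
$$E\big|E(S^2\mid\hV)-S^2\big|\le2E|S^2-\varphi(\hV)|\to2E|S^2-\varphi(V)|.$$
By (\ref{escala}), the limit can be made arbitrarily small. Thus $E(S^2\mid\hV)\to S^2$ in $L^1(P)$. Both convergences also hold in $\wP$--probability, because $\wP\ll P$.

For $a\in A_k$ put $p(a)=P(\hV=a)$ and $\tilde p(a)=\wP(\hV=a)$. Theorem \ref{equi} a) implies that $k\tilde p(\hV)\to1$ in $\wP$--probability. Since $\tilde p(\hV)=p(\hV)E(S^2\mid\hV)$ and $\wP(S>0)=1$,
$$\big(\hV,\,k\,p(\hV)\big)\to(V,S^{-2})\qquad\mbox{in $\wP$--probability.}$$
By Theorem \ref{equi} a) again, the total variation distance between the $\wP$--law of the left side and the empirical distribution in the statement tends to zero. \fin

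\vskip0.2in
\noi\textsc{Proof of Corollary \ref{gauss}.} By (\ref{escala}), $V$ is Gaussian exactly when $S=1$ \textsl{a.s.} In that case b) and c) follow from Theorems \ref{densidad} and \ref{equi}. If b) holds, $V$ and $\widetilde V$ have the same law. By (\ref{escala}) so do $S$ and $\wS$, which forces $S=1$. If c) holds, Theorem \ref{densidad} gives $\wS=1$. Then $S\in\{0,1\}$, and $E(S^2)=1$ gives $S=1$. \fin

\vskip0.2in
\noi\textsc{Proof of Theorem \ref{incremento}.} The relation $D_V(k)\sim\Delta(\theta_k)$ was obtained from (\ref{eleuno}). Let $A$ be a set of $k$ principal points. Inserting a point raises $\Phi$ at least as much as it raises $\Psi$. Lemma \ref{precio} b) with $L=A$ and Lemma \ref{piso} give
$$\Phi_{k+1}-\Phi_k\ge(1-o(1))\,\theta/k .$$
Since $\theta_{k+1}\le\theta_k$, it remains to prove that
\begin{equation}\label{meta}
\Phi_k-\Phi_{k-1}\le(1+o(1))\,\theta/k .
\end{equation}
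For this we must delete a point without the help of the floor. Let $H$ be the difference between the two largest values of $f_a(V)$, $a\in A$. Then $\Phi(A)-\Phi(A\setminus\{a\})=E(H\uno_{\hV=a})$.

{\em Step 1: the main part of $H$.} For $s>0$ and $a\in A/s$, let $g_a^*$, $F_a^*$ and $p_a^*$ be defined like $g_a$, $F_a$ and $p_a$, but with the floor omitted. Call $a$ {\em good} if it is regular and $p_a^*\le2p_a$. Let $\cB$ be the event that $S=0$, or that $\hV/S$ is not good for $A/S$. If $p_a^*>2p_a$, then $p_a^*\le2(p_a^*-p_a)$. By Lemmas \ref{crece} and \ref{piso},
\begin{equation}\label{malo}
\wP(\cB)\le2\wP(M_A(V)\le W)+\negl=\negl .
\end{equation}
For a good point there is $y\ge\sqrt m$ with $F_a^*(y)\ge F_a(y)\ge p_a^*e^{(1-2\eps)y}$. As $F_a^*$ is log--concave, $\int_{-\infty}^0F_a^*\le p_a^*/(1-2\eps)$. Summing over the good points and integrating in $s$,
\begin{equation}\label{bueno}
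E(H\uno_{\cB^c})\le\theta/(1-2\eps).
\end{equation}

{\em Step 2: a rough bound for $H$.} Let $\Pi$ be the projection onto the span of the $\phi_l$ with $\lambda_l>2\theta$. Its rank is at most $2m$. Put
$$U_a(x)=\|a-\Pi x\|^2,\qquad\Xi_A(x)=\max_{a\in A}\big(|\langle a,x-\Pi x\rangle|-\tfrac14U_a(x)\big)_+ .$$
From $f_a(x)=\frac12\|\Pi x\|^2-\frac12U_a(x)+\langle a,x-\Pi x\rangle$ we get, for all $a\in A$,
\begin{equation}\label{sandwich}
\tfrac14U_a(x)-\Xi_A(x)\le\tfrac12\|\Pi x\|^2-f_a(x)\le\tfrac34U_a(x)+\Xi_A(x).
\end{equation}
The variable $\langle a,G-\Pi G\rangle$ is independent of $\Pi G$ and has variance at most $2\theta\|a-\Pi a\|^2$. Also $U_a(G)=\|\Pi(a-G)\|^2+\|a-\Pi a\|^2$. Hence, for any $a\in\cH$,
$$E\exp\frac{\pm\langle a,G-\Pi G\rangle-U_a(G)/4}{8\theta}\le\prod_{l:\,\lambda_l>2\theta}\Big(1+\frac{\lambda_l}{16\theta}\Big)^{-1/2}\le e^{-R(16\theta)}\le\frac{e^{2m}}k .$$
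The last step uses $\min(\log16,\log(1/\kappa_l))\le4\omega_l$. It follows that $E\exp\{\Xi_{A/s}(G)/(8\theta)\}\le1+2e^{2m}$, and so $E\,\Xi_{A/s}(G)^2\le C(m\theta)^2$ uniformly in $s>0$. Note that $\Xi_A(sG)=s^2\Xi_{A/s}(G)$ and $\Xi_A(0)=0$.

Let $T=U_{\hV}(V)+\Xi_A(V)$. By (\ref{sandwich}) and the definition of $W$,
$$T\le5\,\Xi_A(V)+2\theta S^2\sum_{l:\,\lambda_l>2\theta}\frac{G_l^2}{\lambda_l}+4\theta uS^2+4(W-M_A(V))_+ .$$
The first three terms add up to $S^2T'$, where $\wE(T'^2)\le C(m\theta)^2$. The Cauchy--Schwarz inequality, (\ref{malo}) and Lemma \ref{piso} give
\begin{equation}\label{te}
E(T)\le Cm\theta,\qquad E(T\uno_\cB)=\theta\,\negl .
\end{equation}
Let $d_a$ be the distance from $a$ to the rest of $A$. Apply (\ref{sandwich}) at $x=V$, first to $\hV$ and its nearest neighbor in $A$, and then to $\hV$ and the second closest point to $V$. With the triangle inequality, this yields
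\begin{equation}\label{hache}
H\le2(T+d_{\hV}^2),\qquad d_{\hV}^2\le8H+16T .
\end{equation}

{\em Step 3: choosing the point to delete.} Let
$$L=\{a\in A:\ d_a^2\le m^2\theta,\ \ \|a\|\ge1/m,\ \ d_a\le2\|a\|\}.$$
By (\ref{bueno}), (\ref{te}) and (\ref{hache}), the event $\cB^c\cap\{d_{\hV}^2>m^2\theta\}$ has $P$--probability $O(1/m)$. Since $\wP\ll P$, (\ref{malo}) shows that $\wP(d_{\hV}^2>m^2\theta)\to0$. Also $\wP(\|\hV\|<1/m)\to0$, because $\hV\to V$ in $\wP$--probability and $\wP(V=0)=0$. By Theorem \ref{equi} a), only $o(k)$ points fail the first two conditions defining $L$. The third can fail only for a point of strictly smallest norm. Thus $|L|\sim k$.

Suppose that $\hV=a\in L$. If $\|V\|\le\|a\|/2$, then $U_a(V)\ge\|a\|^2/4$, and so $d_a^2\le16T$. Otherwise $\|V\|>1/(2m)$, and so $d_a^2\le4m^4\theta\|V\|^2$. By (\ref{hache}), (\ref{te}) and (\ref{malo}),
$$E(H\uno_\cB\uno_{\hV\in L})\le34\,E(T\uno_\cB)+8m^4\theta\,\wE(\|G\|^2\uno_\cB)=\theta\,\negl .$$
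Together with (\ref{bueno}), this gives
$$|L|\,(\Phi_k-\Phi_{k-1})\le\sum_{a\in L}\{\Phi(A)-\Phi(A\setminus\{a\})\}\le\theta\Big\{\frac1{1-2\eps}+o(1)\Big\}.$$
Since $|L|\sim k$ and $\eps$ is arbitrary, (\ref{meta}) follows. \fin

\end{document}
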